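# Deriving the Accuracy of Extensive Landmark Isomap by Undetermined Coefficients

Claude

*Autonomous unpublished manuscript*

Extensive landmark Isomap (EL-Isomap), introduced by Liang, Qiao, and Xu, places each data point by using only some of the landmarks. Their main theorem says that, for Euclidean distances, the method returns the exact global principal coordinates whenever the chosen landmarks and the whole landmark set have parallel principal subspaces. This paper gives a short, self-contained proof of that theorem in full generality. The hypothesis makes the true coordinates an affine function of the squared distances. Substituting the landmarks determines the coefficients of this function, and the result is the EL-Isomap formula. The exact error for nonparallel subspaces follows at once. The accompanying stability theorem is also reproved, with a correction to one of its bounds.

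## 1. Introduction

Isomap [1] recovers low-dimensional coordinates by applying classical scaling to estimated geodesic distances. Landmark Isomap (L-Isomap [2, 3]) scales only a small set of landmarks and locates every other point from its distances to all of them. Some of these distances are unreliable on a manifold with loops or concave parts. Liang, Qiao, and Xu [4] therefore proposed EL-Isomap, in which each point uses its own subset of the landmarks. Their accuracy theorem [4, Theorem 5] ensures that points located from different subsets share one coordinate system.

The earlier theory concerns a single landmark set. Gower [5] gave the formula for adding a point to a classical scaling configuration, and de Silva and Tenenbaum [3] proved that its L-Isomap form computes the projection onto the principal axes. Arias-Castro, Javanmard, and Pelletier [6] gave a shorter proof for landmarks that span the whole space. Trosset, Tan, Tang, and Priebe [7] derived the general projection formula from the singular value decomposition. The only proof for subsets that we know is the one in [4]. It establishes the projection formula for the subset, computes a transition matrix from local to global axes, and then changes basis.

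The present paper has three contributions. The main one is a proof of the accuracy theorem that does not pass through the projection formula. The second is an exact expression for the error when the principal subspaces are only close. The third is a short proof of the stability theorem of [4], in corrected form.

Section 2 treats accuracy, and the whole proof of the main theorem is in Section 2.3. Section 3 treats stability. Sections 4 and 5 contain a discussion and the conclusion.

## 2. From Verifying the Formula to Deriving It

### 2.1. Motivation of the Proof

The proof in [4] starts from the output of the algorithm and transforms it into the true coordinates. We start from the true coordinates instead. A combination of squared distances whose weights sum to zero is an affine function of the point, as is familiar from trilateration. This shows that *some* formula of the EL-Isomap type is exact. Its coefficients can then be read off at the landmarks, where the answer is known.

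### 2.2. Algorithm of EL-Isomap

Write $\mathbf 1$ for a vector of ones and $H_k=I-\mathbf 1\mathbf 1^T/k$. Number the $n$ landmarks so that the first $m$ are the ones chosen for a new point $x_a$. Let $\Delta_k$ be the squared distance matrix of the first $k$ landmarks, and let $B_k=-\frac12H_k\Delta_kH_k$. As in [4], the $d$ largest eigenvalues of $B_n$ and $B_m$ must be positive for the algorithm to be defined.

*Step 1.* Take the $d$ largest eigenvalues $\lambda_i$ of $B_n$, with orthonormal eigenvectors $v_i$. Let $L=[l_1\ \cdots\ l_n]$ have rows $\sqrt{\lambda_i}\,v_i^T$, and put $L'=[l_1\ \cdots\ l_m]$.

*Step 2.* Take the $d$ largest eigenvalues $\gamma_i$ of $B_m$, with orthonormal eigenvectors $w_i$. Let $W$ have columns $w_i/\sqrt{\gamma_i}$.

*Step 3.* Let $\rho_a\in\mathbb R^m$ list the squared distances from $x_a$ to the chosen landmarks, and put $\rho_\mu=\Delta_m\mathbf 1/m$. Output

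$$
y_a=-\tfrac12L'WW^T(\rho_a-\rho_\mu)+\tfrac1mL'\mathbf 1. \tag{1}
$$

This is formula (10) of [4]. The definitions, together with the orthogonality of eigenvectors for distinct eigenvalues, give

$$
B_m\mathbf 1=0,\qquad W^T\mathbf 1=0,\qquad W^TB_mW=I. \tag{2}
$$

### 2.3. Accuracy of EL-Isomap

Suppose that the landmark distances are the Euclidean distances between points $Y_1,\dots,Y_n\in\mathbb R^K$ with mean zero. The dimension $K\ge d$ is arbitrary. Put $X=[Y_1\ \cdots\ Y_m]$ and, for $y\in\mathbb R^K$,

$$
\rho(y)=\bigl(|y-Y_j|^2\bigr)_{j=1}^m=|y|^2\mathbf 1-2X^Ty+\rho(0). \tag{3}
$$

The principal directions of $Y_1,\dots,Y_m$ are orthonormal eigenvectors of $ZZ^T$, where $Z=XH_m$, listed by decreasing eigenvalue. The following classical fact expresses them in the notation of the algorithm. We include its proof.

**Theorem 1** (principal directions in classical scaling [8, 9]). *The columns of $Q=XW$ are the first $d$ principal directions of $Y_1,\dots,Y_m$. If $P$ is the corresponding matrix for all $n$ landmarks, then $l_j=P^TY_j$ for every $j$.*

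*Proof.* By (3), $\Delta_m=\mathbf 1\rho(0)^T-2X^TX+\rho(0)\mathbf 1^T$, so $B_m=Z^TZ$. For $\gamma>0$, the maps $w\mapsto Zw/\sqrt\gamma$ and $q\mapsto Z^Tq/\sqrt\gamma$ are mutually inverse isometries between the $\gamma$-eigenspaces of $Z^TZ$ and $ZZ^T$. Since $ZW=XW$ by (2), the first map gives the first claim. For the whole set we have $Z=[Y_1\ \cdots\ Y_n]$, and the second map gives $Z^TP=L^T$. □

Signs and ties among principal directions are thus settled by the eigenvectors that the algorithm selects, as they are in [4, (11) and (26)].

The hypothesis of [4] is that the local and global principal subspaces are "similar." Part (iii) of the proof there specifies the meaning: every column of $P$ is a linear combination of the columns of $Q$. The main theorem is therefore the following.

**Theorem 2** (accuracy of EL-Isomap [4, Theorem 5]). *Suppose that $P=QA$ for some matrix $A$, and that $\rho_a=\rho(Y_a)$ for some $Y_a\in\mathbb R^K$. Then $y_a=P^TY_a$.*

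*Proof.* Multiply (3) by $-\frac12A^TW^T$. Since $W^T\mathbf 1=0$ and $XWA=P$, there is a constant vector $b$ such that

$$
P^Ty=-\tfrac12A^TW^T\bigl(\rho(y)-\rho_\mu\bigr)+b\qquad\text{for all }y. \tag{4}
$$

To find $A$ and $b$, substitute $y=Y_1,\dots,Y_m$. The vectors $\rho(Y_j)-\rho_\mu$ are the columns of $\Delta_mH_m$, and $W^T=W^TH_m$, so

$$
L'=A^TW^TB_m+b\mathbf 1^T. \tag{5}
$$

By (2), this gives $L'W=A^T$ and $L'\mathbf 1=mb$. Hence the right side of (4) at $y=Y_a$ is (1). □

The informal discussion in [4] also allows subspaces that are merely close. That case follows by linearity. Let $c=X\mathbf 1/m$, and let $E=c+\operatorname{range}Q$ be the principal affine subspace of the chosen landmarks. Let $\theta$ be the largest principal angle between the ranges of $P$ and $Q$, so that $\sin\theta$ is the operator norm of $(I-QQ^T)P$.

**Theorem 3** (exact error of EL-Isomap). *If $\rho_a=\rho(Y_a)$, then, with no assumption relating $P$ and $Q$,*

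$$
P^TY_a-y_a=P^T(I-QQ^T)(Y_a-c). \tag{6}
$$

*In particular, the error has length at most $\sin\theta\cdot\operatorname{dist}(Y_a,E)$. It vanishes for every $Y_a$ if and only if $P=QA$ for some $A$.*

*Proof.* Write $P=P_1+P_2$ with $P_1=QQ^TP$. Formula (1) is linear in $L'=P_1^TX+P_2^TX$. The only facts about $P$ used in proving Theorem 2 were $P=QA$ and $L'=P^TX$, so the first summand contributes $P_1^TY_a$. The second contributes $P_2^Tc$, because $P_2^TXW=P_2^TQ=0$. This proves (6). The bound follows because $I-QQ^T$ is an orthogonal projection, and the error vanishes identically exactly when $P_2=0$. □

### 2.4. Comparison with the Earlier Proofs

The proof in [4] runs through twelve displays, (19)–(30), and quotes the content of Theorem 1 from other sources. From the same starting point, the proof above needs the expansion (3) and the two displays (4) and (5). There are three savings.

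(i) Part (i) of that proof recenters the points, expands $\rho_a$ and $\rho_\mu$, and evaluates their difference to obtain the local coordinates of $Y_a$. Here $\rho_\mu$ is never expanded and no local coordinates are computed. All constant terms are absorbed into $b$.

(ii) Part (ii) computes the inner products between the two systems of axes. Here the transition matrix and the translation are read off together from (5).

(iii) Part (iii) expands the global axes in the local orthonormal basis and undoes the recentering. Here (4) is in global coordinates from the start. The proof of Theorem 2 never uses the orthonormality of either system of axes.

Part (i) could instead be replaced by quoting the projection formula of [3, 5, 7]. That formula, however, is the case $m=n$ of the theorem itself and needs its own proof. The derivation in [7] splits the new point into a combination of landmarks and a normal component, extends an identity from the landmarks by linearity, and then converts inner products to squared distances. The passage to global axes would still have to follow. The shorter result of [6] assumes that the landmarks span the whole space, so it does not cover the truncation to $d<K$ axes.

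### 2.5. Relation to L-Isomap

If $m=n$, then $Q=P$, so the hypothesis of Theorem 2 holds. Moreover $LW=I$ and $L\mathbf 1=0$, so (1) becomes the L-Isomap formula $y_a=-\frac12W^T(\rho_a-\rho_\mu)$. The accuracy theorem of [3] is therefore a consequence of Theorem 2.

## 3. Stability of EL-Isomap

This section is independent of Theorems 1–3, and the distances need not be Euclidean. First-order perturbation analysis of classical scaling goes back to Sibson [10]. It was extended to landmarks in [3], from which [4, Theorem 6] takes its estimates. We obtain both of the required estimates from one standard formula.

Let $B$ and $\widehat B=B+tF+O(t^2)$ be symmetric, and let $f$ be analytic near the eigenvalues $\beta_i$ of $B$. The Daleckii–Krein formula (see [11, Section V.3]) states that

$$
f(\widehat B)=f(B)+tD+O(t^2),\qquad D_{ij}=\frac{f(\beta_i)-f(\beta_j)}{\beta_i-\beta_j}\,F_{ij}. \tag{7}
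$$

Entries are taken in an orthonormal eigenbasis of $B$, and the quotient means $f'(\beta_i)$ when $\beta_i=\beta_j$. Below, hats mark perturbed quantities and $\|\cdot\|$ is the Frobenius norm.

**Theorem 4** (stability of EL-Isomap, corrected from [4, Theorem 6]). *Suppose that $\lambda_d>\max(0,\lambda_{d+1})$ and $\gamma_d>\max(0,\gamma_{d+1})$. Keep the chosen subset fixed, and let*

$$
\widehat\Delta_n=\Delta_n+t\phi+O(t^2),\quad \widehat\Delta_m=\Delta_m+t\xi+O(t^2),\quad \widehat\rho_a=\rho_a+t\varsigma_a+O(t^2),
$$

*where the matrices are symmetric. There exist an orthogonal matrix $R(t)$, a vector $\tau$, and matrices $\kappa,\vartheta$, all independent of $\rho_a$ and $\varsigma_a$, such that*

$$
R(t)^T\widehat y_a=y_a-\tfrac t2\bigl(M\rho_a+L'WW^T\varsigma_a\bigr)+t\tau+O(t^2), \tag{8}
$$

*where $M=\kappa WW^T+L'\vartheta W^T+L'W\vartheta^T$ and*

$$
\begin{aligned}
\|\kappa\|&\le\max\left\{\frac1{4\lambda_d^{1/2}},\ \frac{\lambda_1^{1/2}}{2(\lambda_d-\lambda_{d+1})}\right\}\|\phi\|,\\
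\|\vartheta\|&\le\max\left\{\frac1{4\gamma_d^{3/2}},\ \frac1{2\gamma_d^{1/2}(\gamma_d-\gamma_{d+1})}\right\}\|\xi\|.
\end{aligned} \tag{9}
$$

*Proof.* (i) Let $B$ be $B_n$ or $B_m$. Let $V$ contain its first $d$ eigenvectors, and let $\Lambda=\operatorname{diag}(\beta_1,\dots,\beta_d)$. Take $f(x)=x^s$ near $\beta_1,\dots,\beta_d$ and $f=0$ near the other eigenvalues. For small $t$ we have $f(\widehat B)=\widehat V\widehat\Lambda^s\widehat V^T$.

The case $s=0$ of (7) shows that $N=(I-\widehat V\widehat V^T)V$ is $O(t)$. Thus $G=\widehat V^TV$ satisfies $G^TG=I-N^TN=I+O(t^2)$, and the orthogonal matrix $R=G(G^TG)^{-1/2}$ equals $G+O(t^2)$. Consequently

$$
\widehat V\widehat\Lambda^sR=f(\widehat B)V+O(t^2)=V\Lambda^s+tDV+O(t^2). \tag{10}
$$

For $s=\pm\frac12$, we bound the quotients in (7), using the mean value theorem when $i,j\le d$. This gives

$$
\|DV\|\le\max\left\{\frac{\beta_d^{s-1}}2,\ \frac{\max_{i\le d}\beta_i^s}{\beta_d-\beta_{d+1}}\right\}\|F\|. \tag{11}
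$$

(ii) Apply (10) to $B_n$ with $s=\frac12$, transpose, and keep the first $m$ columns. This gives $R^T\widehat L'=L'+t\kappa+O(t^2)$. Applying it to $B_m$ with $s=-\frac12$ gives $\widehat WR'=W+t\vartheta+O(t^2)$ with $R'$ orthogonal. In the two cases, $F$ is $-\frac12H_n\phi H_n$ and $-\frac12H_m\xi H_m$, so (11) implies (9).

(iii) Substitute these expansions in (1). The factor $R'$ cancels in $\widehat W\widehat W^T$, and (8) follows with

$$
\tau=\tfrac12M\rho_\mu+\tfrac1{2m}L'WW^T\xi\mathbf 1+\tfrac1m\kappa\mathbf 1.\qquad\square
$$

## 4. Discussion

Theorem 2 adds no assumption to the accuracy theorem of [4]. It needs no spectral gap, and neither the landmarks nor the new point need lie in a $d$-dimensional subspace. Its ingredients are classical: Theorem 1 is due to Torgerson and Gower, and the cancellation of $|y|^2$ underlies [3–6]. Evaluation at the landmarks also appears in [7]. What this paper contributes is the argument (4)–(5), which solves for the coefficients and so makes the projection formula unnecessary.

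Theorem 4 calls for two comments. First, the translation $\tau$ is common to all points that use the same subset, but it may vary from one subset to another. Second, although the bound on $\kappa$ in (9) implies the one in [4], the bound

$$
\|\vartheta\|\le\left(\frac1{4\gamma_d^{1/2}}+\frac{\gamma_1^{1/2}}{2(\gamma_d-\gamma_{d+1})}\right)\|\xi\|
$$

printed in [4, (34) and (37)] for the first-order change in $W$ is false. Take $d=1$ and two chosen landmarks at squared distance $2\gamma$, so that $\gamma_1=\gamma$ and $\gamma_2=0$. If $\widehat\Delta_m=(1+t)\Delta_m$, then $\widehat W=(1+t)^{-1/2}W$, and hence $\|\vartheta\|=1/(2\sqrt\gamma)$. The printed bound equals $3\sqrt{\gamma/2}$, which is smaller when $\gamma$ is small. The discrepancy arises because $W$ contains inverse square roots of eigenvalues, whereas the estimate applied to it in [4] concerns square roots.

## 5. Conclusion

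When the local and global principal subspaces are parallel, the global coordinates are affine functions of the local squared distances, and the landmarks force their coefficients to be those of EL-Isomap. This proves the accuracy theorem of Liang, Qiao, and Xu in a few lines. It also gives the accuracy of L-Isomap as a special case and shows that the hypothesis is necessary for exactness at every point.
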